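# The Option-Complexity of Prior-Free Dynamic Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly offers a menu of options to a mean-based learner whose values in $[0,1]$ are set by an adversary. Deng, Schneider and Sivan [2019a] proved that $O(\ln(1/\varepsilon)/\varepsilon^3)$ options suffice to collect the buyer's whole welfare up to $\varepsilon$ per round, and that $\Omega(1/\varepsilon)$ are needed. We improve both bounds and close the gap: a mechanism with this guarantee against all mean-based buyers needs $\Theta(1/\varepsilon^2)$ options.

Our mechanism is non-adaptive and monotone, and it uses $(2/\pi+o(1))/\varepsilon^2$ options. No monotone mechanism achieves a constant below $2/\pi$, and no mechanism of any kind achieves one below $1/8$. We also determine the effect of the learner's precision. With at most $K$ options and a $\gamma$-mean-based buyer, the optimal loss per round is $\Theta(K^{-1/2}+\gamma^{1/3})$.

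## 1 Introduction

Bidders in repeated auctions often leave their decisions to learning algorithms. Many of these algorithms are *mean-based*: they rarely choose an action whose past performance is far from the best. Braverman et al. [2018] showed that a seller can exploit this habit. She makes an option attractive for a while and then raises its price, and in this way collects nearly all of the welfare of a buyer with i.i.d. values.

Deng et al. [2019a] extended this conclusion to the *prior-free* setting, in which an adversary picks the value in each of the $T$ rounds. Now the seller cannot count on cheap and expensive rounds to average out, because the adversary can place the high values in the cheap rounds. Their mechanism pays for this robustness with a large menu. Since the buyer has to learn about every option, they asked how small the menu can be. They placed this *option-complexity* between $\Omega(1/\varepsilon)$ and $O(\ln(1/\varepsilon)/\varepsilon^3)$ for a revenue loss of $\varepsilon T$. To our knowledge, these are the best published bounds. We determine the correct order, and for monotone mechanisms the leading constant as well.

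**Upper bound in the adversarial setting:** We give an explicit mechanism with $K$ options that loses at most $\sqrt{2/(\pi K)}+1/K+3K\gamma$ per round against any $\gamma$-mean-based buyer (Theorem 8). Thus $(2/\pi+o(1))/\varepsilon^2$ options suffice.

**Matching lower bounds:** Every mechanism needs $(1/8-o(1))/\varepsilon^2$ options (Theorem 10). For $H$ equally spaced values, the option-complexity is $\Theta(\min\{H/\varepsilon,1/\varepsilon^2\})$. However many options are offered, the loss is $\Omega(\gamma^{1/3})$, and this is also tight (Corollary 12). In contrast, $O(1/\varepsilon)$ options suffice for i.i.d. values from an unknown distribution (Proposition 5). Adversarial values therefore square the size of the menu.

**The exact constant for monotone mechanisms:** In a monotone mechanism, a higher bid never lowers the allocation or the payment. Our mechanism is monotone, and we show that its constant $2/\pi$ is optimal in this class (Theorem 13).

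The lower bounds concern mechanisms that work against every mean-based buyer, as ours and that of Deng et al. [2019a] do. They do not address a seller who tunes her menu to one known algorithm. Appendix C extends them to adaptive and randomized sellers.

### 1.1 Related Work

The model and the question come from Deng et al. [2019a]. Their lower bound observes that an option used heavily by a low value leaves a large utility to a high value. We use this observation too (Lemma 9), together with the be-the-leader inequality of Kalai and Vempala [2005]. Our additional factor of $1/\varepsilon$ comes from counting the options that must be in use at the same time.

Options that are first free and later expensive are due to Braverman et al. [2018], whose model also requires monotonicity. Cai et al. [2023] extract the full welfare from several i.i.d. buyers, using options that serve each value in increasing order. Our warm-up is a one-buyer version of that idea. Our main mechanism uses a different price schedule, which is what gives the optimal constant.

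Continuous-time descriptions of play against mean-based learners appear in Deng et al. [2019b] and Guruganesh et al. [2024]. Durmann and Kleber [2026] study which rates $\gamma$ a bandit learner can attain. Small menus have also been studied in dynamic pricing [Dai et al., 2026], where it is the seller who learns.

## 2 Model and Preliminaries

One item is for sale in each of $T$ rounds. The buyer's value $v_t$ is chosen from a set $\mathcal V\subseteq[0,1]$ by a possibly adaptive adversary, and the welfare is $\mathsf{Val}=\sum_t v_t$. We take $\mathcal V$ to be either $[0,1]$ or the grid $\mathcal V_H=\{1/H,2/H,\dots,1\}$. A revenue guarantee for $[0,1]$ holds for each of its subsets.

### 2.1 Mechanism format

An *option-based mechanism* has options $1,\dots,K$ and a null option $0$. In round $t$, option $i$ allocates the item with probability $a_{i,t}\in[0,1]$ and charges $p_{i,t}\in[0,1]$. The null option has $a_{0,t}=p_{0,t}=0$. As in Deng et al. [2019a], payments are bounded by the largest value, and all these numbers are fixed in advance. We write $\mathsf{Rev}$ for the total payment.

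**Definition 1.** *A mechanism is monotone if its options can be placed in one order, starting from the null option, along which $a_{i,t}$ and $p_{i,t}$ are nondecreasing for every $t$.*

### 2.2 Mean-based learner

Let $A_{i,t}=\sum_{r\le t}a_{i,r}$ and $P_{i,t}=\sum_{r\le t}p_{i,r}$. The cumulative utility of option $i$ at value $v$, and the best such utility, are
$$\sigma_{i,t}(v)=vA_{i,t}-P_{i,t},\qquad U_t(v)=\max_i\sigma_{i,t}(v)\ge0 .$$
The difference between two cumulative utilities changes by at most $2$ in a round.

**Definition 2** (Mean-based strategy)**.** *Option $i$ is plausible for $v$ in round $t$ if $\sigma_{i,t-1}(v)\ge U_{t-1}(v)-\gamma T$. A strategy is $\gamma$-mean-based if, after any history, it picks each option that is not plausible for $v_t$ with probability at most $\gamma$.*

We assume $4/T\le\gamma\le1$ throughout. Deng et al. [2019a] include round $t$ in the comparison, which changes $\gamma$ by at most $2/T$. As in their definition, $\sigma$ sums over all past rounds, whatever the values in those rounds were. For example, multiplicative weights with weights $\exp(\sigma_{i,t-1}(v_t)/\sqrt T)$ has $\gamma=\ln T/\sqrt T$.

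The *loss* of a mechanism, $\mathsf{Loss}$, is the supremum of $\mathbb E[\mathsf{Val}-\mathsf{Rev}]/T$ over adversaries and $\gamma$-mean-based buyers. The *option-complexity* for loss $\varepsilon$ is the least $K$ for which $K$-option mechanisms achieve $\limsup_{T\to\infty}\mathsf{Loss}\le\varepsilon$ whenever $\gamma=o(1)$.

The loss is governed by a deterministic quantity. Define
$$\ell_t=\max\{v-p_{i,t}: v\in\mathcal V,\ i\text{ is plausible for }v\text{ in round }t\},\qquad \Lambda=\sum_t\ell_t,\qquad \lambda=\Lambda/T.$$
Since $1\in\mathcal V$, we have $\ell_t\ge0$.

**Lemma 3.** $\lambda\le\mathsf{Loss}\le\lambda+K\gamma$.

*Proof.* A plausible choice loses at most $\ell_t$. The other choices have total probability at most $K\gamma$ and lose at most $1$. For the lower bound, let $(v_t,i_t)$ attain $\ell_t$. The adversary presents $v_t$. The buyer picks $i_t$ if it is plausible, and a historically best option otherwise. This strategy is $\gamma$-mean-based on every input, and on this input the seller loses exactly $\Lambda$. $\square$

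## 3 Option-based Mechanisms

We describe our mechanisms in continuous time $s\in[0,K)$, and call $[n-1,n)$ *phase $n$*. Given functions $a_i(s)$ and $p_i(s)$, round $t$ uses their averages over $J_t=[(t-1)K/T,\,tK/T)$.

Let $\tilde\sigma_i(s,v)=\int_0^s(va_i(r)-p_i(r))\,dr$ and $\rho=2K\gamma$. Call option $i$ *close* at $(s,v)$ if $\tilde\sigma_i(s,v)\ge\max_j\tilde\sigma_j(s,v)-\rho$. At the left end of $J_t$ we have $\tilde\sigma_i=(K/T)\sigma_{i,t-1}$. Since $K\gamma+2K/T\le\rho$, an option that is plausible for $v$ in round $t$ is close at $(s,v)$ for every $s\in J_t$. So if $v-p_i(s)\le\ell(s)$ whenever $v\in\mathcal V$ and $i$ is close at $(s,v)$, then Lemma 3 gives
$$\mathsf{Loss}\le\frac1K\int_0^K\ell(s)\,ds+K\gamma. \tag{1}$$

### 3.1 Warm-up: Extracting Full Welfare for $\mathcal V=\mathcal V_H$

Option $i$ opens at time $i-1$. Before then it allocates and charges nothing. In phase $n\ge i$ it has *age* $j=n-i$, allocates the item, and charges $\min\{j/H,1\}$.

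Write $s=n-1+u$ with $u\in[0,1)$. For $j<H$, the option of age $j+1$ leads the option of age $j$ in cumulative utility by
$$(1-u)\Big(v-\frac jH\Big)+u\Big(v-\frac{j+1}H\Big)=v-\frac{j+u}{H}. \tag{2}$$
The null and unopened options do no better than the option of age $0$, whose cumulative utility is $uv$.

When $n>H$, all ages $0,\dots,H$ are present. By (2), any option charging less than $v\in\mathcal V_H$ then trails another by at least $(1-u)/H$. We may therefore take $\ell(s)=1$ when $s<H$ or $1-u\le H\rho$, and $\ell(s)=0$ otherwise. Substituting in (1) gives the following.

**Theorem 4.** *For $\mathcal V=\mathcal V_H$ and every $K$, there is a monotone mechanism with $K$ options and $\mathsf{Loss}\le H/K+3HK\gamma$.*

The schedule with $H=1$, a variant of the mechanism of Braverman et al. [2018], already handles stochastic values.

**Proposition 5.** *If the values are i.i.d. from any distribution on $[0,1]$, the schedule with $H=1$ has $\mathbb E[\mathsf{Val}-\mathsf{Rev}]\le(1/K+3K\gamma)T$.*

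*Proof.* By (2), after the first phase every close option charges $1$ whenever $u<v-\rho$. Let $m_t(v)$ be the smallest payment of an option plausible for $v$ in round $t$. Then $\sum_tm_t(v)\ge(v-\rho-1/K)T$ for each $v$. The expected payment in round $t$ is at least $\mathbb E[m_t(v_t)]-K\gamma$. Sum over $t$, using that all $v_t$ have the same distribution. $\square$

So the $\Omega(1/\varepsilon)$ bound of Deng et al. [2019a] is tight for i.i.d. values, and no i.i.d. instance can give a stronger one.

### 3.2 Extracting Full Welfare for $\mathcal V=[0,1]$

We again open one option per phase. The seller loses the most on the highest value that chooses a given option. We set prices so that this worst loss is the same for all open options.

Let $b_1(s)=1$. For $i\ge2$ and $s\ge i-1$, define
$$b_i(s)=\int_{i-1}^se^{-(s-r)}b_{i-1}(r)\,dr,\qquad\text{that is,}\qquad b_i'=b_{i-1}-b_i,\quad b_i(i-1)=0. \tag{3}$$
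Table 1 gives the mechanism.

| Phase $n$ | Allocation probability | Payment at time $s$ |
|---|---|---|
| $n<i$ | $0$ | $0$ |
| $n=i$ | $1$ | $0$ |
| $n>i$ | $1$ | $b_i(s)-b_n(s)$ |

Table 1: The schedule of option $i$.

If $b_{i-1}$ is nonnegative and nondecreasing, then (3) gives $0\le b_i\le b_{i-1}$, and so $b_i$ is nondecreasing as well. By induction, $1=b_1\ge b_2\ge\dots\ge b_n\ge0$ in phase $n$. Hence all payments lie in $[0,1]$, and the mechanism is monotone in the order $0,K,K-1,\dots,1$. It also satisfies $p_{i,t}\le a_{i,t}$, so it never needs to charge a buyer who does not receive the item.

The proof of the next lemma shows that $b_i(s)$ is the value at which options $i-1$ and $i$ are tied.

**Lemma 6.** *If $s$ is in phase $n$ and option $i$ is close at $(s,v)$, then $v-p_i(s)\le b_n(s)+\rho$.*

*Proof.* For $2\le i\le n$ we claim that
$$\tilde\sigma_{i-1}(s,v)-\tilde\sigma_i(s,v)=v-b_i(s).$$
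At time $i-1$ both sides equal $v$, because option $i-1$ has been open and free for exactly one phase. Afterwards both options allocate, and their payments differ by $b_{i-1}-b_i=b_i'$. This proves the claim.

A close option $i$ with $2\le i\le n$ therefore has $v\le b_i(s)+\rho$. The same holds for $i=1$, since $b_1=1$. Subtracting $p_i(s)=b_i(s)-b_n(s)$ proves the lemma for open options.

If a null or unopened option is close, then so is option $n$, whose cumulative utility is $v(s-n+1)\ge0$. Both charge $0$, so the same bound applies. $\square$

The loss in each phase has a closed form, which we derive in Appendix A.1.

**Lemma 7.** *Let $c_0=1$ and $c_k=k^ke^{-k}/k!$ for $k\ge1$. Then $\int_{n-1}^nb_n(s)\,ds=c_{n-1}$ for all $n\ge1$.*

Stirling's inequality gives $c_k\le1/\sqrt{2\pi k}$, so $\sum_{k<K}c_k\le1+\sqrt{2K/\pi}$. Combining this with (1) and Lemma 6, we obtain our upper bound.

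**Theorem 8.** *For $\mathcal V=[0,1]$ and every $K$, the non-adaptive monotone mechanism of Table 1 satisfies*
$$\mathsf{Loss}\le\sqrt{\frac{2}{\pi K}}+\frac1K+3K\gamma .$$
*In particular, $(2/\pi+o(1))/\varepsilon^2$ options suffice for expected revenue $\mathsf{Val}-\varepsilon T-o(T)$ against every mean-based buyer.*

### 3.3 Lower Bounds

Intuitively, about $1/\varepsilon$ options must be allocating in a typical round, since each value has to pay roughly its own price. An option can serve low values for only $O(\varepsilon T)$ rounds before it becomes too attractive to the value $1$. So these options must be replaced about $1/\varepsilon$ times.

Fix any mechanism. Let $i_t(v)$ be an option maximizing $\sigma_{i,t}(v)$, with round $t$ included, and let $a_t(v)$ and $p_t(v)$ be its allocation and payment in round $t$. This option is plausible for $v$ because $\gamma T\ge2$. Hence, for $v\in\mathcal V$,
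$$x_t(v):=\ell_t-v+p_t(v)\ge0 .$$

**Lemma 9.** *Let $v\in\mathcal V$.*

*(a) $\sum_t\big[x_t(v)+v(1-a_t(v))\big]\le\Lambda$.*

*(b) If $v\le1/2$, then $A_{i_t(v),t}\le2\Lambda$ for every $t$.*

*Proof.* By the choice of $i_t(v)$,
$$U_t(v)-U_{t-1}(v)\le va_t(v)-p_t(v)\le\ell_t .$$
Summing the first inequality gives $\sum_t(va_t(v)-p_t(v))\ge U_T(v)\ge0$, which rearranges to (a). Summing both inequalities at the value $1$ gives $U_t(1)\le\Lambda$ for every $t$. For $i=i_t(v)$ we have $\sigma_{i,t}(v)\ge0$. So $(1-v)A_{i,t}=\sigma_{i,t}(1)-\sigma_{i,t}(v)\le\Lambda$, which gives (b). $\square$

**Theorem 10.** *Consider any mechanism with $K$ options.*

*(a) If $\mathcal V=[0,1]$, then for every $\theta\in(0,1/2)$,*
$$\mathsf{Loss}\ge\Big(\sqrt{\tfrac{8K}{1-2\theta}}+\tfrac1\theta\Big)^{-1}.$$
*In particular $\mathsf{Loss}\ge1/(8\sqrt K)$, and the option-complexity is at least $(1/8-o(1))/\varepsilon^2$.*

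*(b) If $\mathcal V=\mathcal V_H$ with $H\ge2$, and $\mathsf{Loss}\le\varepsilon\le1/8$, then $K\ge\frac1{192}\min\{H/\varepsilon,\,1/\varepsilon^2\}$.*

*Proof.* Suppose that $\mathcal V\supseteq\mathcal V_H$ and $\lambda\le\theta$. Let $G=\mathcal V_H\cap[\theta,1/2]$ and $m=|G|$. Let $n_{i,t}$ be the number of $v\in G$ with $i_t(v)=i$.

On these $n_{i,t}$ values, the numbers $x_t(v)$ are nonnegative and pairwise at least $1/H$ apart. They therefore sum to at least $n_{i,t}(n_{i,t}-1)/(2H)$. Since $\sum_{i,t}n_{i,t}=mT$, summing Lemma 9(a) over $G$ gives both
$$\sum_{i,t}n_{i,t}^2\le m(T+2H\Lambda)\qquad\text{and}\qquad\sum_{i,t}n_{i,t}a_{i,t}\ge m(T-\Lambda/\theta).$$
For each non-null option $i$, apply Lemma 9(b) in the last round with $n_{i,t}>0$, if there is one. This gives
$$\sum_{(i,t):\,n_{i,t}>0}a_{i,t}^2\le\sum_{(i,t):\,n_{i,t}>0}a_{i,t}\le2K\Lambda .$$
By the Cauchy–Schwarz inequality, these three bounds imply
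$$m(1-\lambda/\theta)^2\le2K\lambda(1+2H\lambda). \tag{4}$$

Part (a) is immediate from Lemma 3 if $\lambda>\theta$. Otherwise (4) holds for every $H$. Dividing by $H$ and letting $H\to\infty$ gives $(1/2-\theta)(1-\lambda/\theta)^2\le4K\lambda^2$, which rearranges to the claim. The two consequences follow by taking $\theta=1/4$ and, for large $K$, $\theta=K^{-1/4}$.

For (b), take $\theta=1/4$. Then $m\ge(H-1)/4\ge H/8$, and (4) gives $H/32\le2K\varepsilon(1+2H\varepsilon)\le6K\varepsilon\max\{1,H\varepsilon\}$. $\square$

The proof uses only the choices $i_t(v)$. It therefore applies to the buyer who always makes these choices, and this buyer has no regret on any constant sequence of values.

By Theorems 4, 8 and 10, the option-complexity is $\Theta(1/\varepsilon^2)$ for $[0,1]$ and $\Theta(\min\{H/\varepsilon,1/\varepsilon^2\})$ for $\mathcal V_H$. After rescaling to values $\{1,\dots,H\}$ and total loss $\varepsilon T$, the latter becomes $\Theta(H^2/\varepsilon)$. The bounds of Deng et al. [2019a] for that case were $\Omega(H/\varepsilon)$ and $O(H^3\ln H/\varepsilon)$.

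The buyer's imprecision imposes a second limit, which no number of options can overcome. We prove it in Appendix A.2.

**Theorem 11.** *For $\mathcal V=[0,1]$, every mechanism has $\mathsf{Loss}\ge\gamma^{1/3}/6$.*

Applying Theorem 8 with $\min\{K,\lfloor\gamma^{-2/3}\rfloor\}$ options matches both lower bounds.

**Corollary 12.** *For $\mathcal V=[0,1]$, all $K\ge1$ and all $\gamma\in[4/T,1]$, the optimal loss $L$ over mechanisms with at most $K$ options satisfies*
$$\max\Big\{\frac1{8\sqrt K},\ \frac{\gamma^{1/3}}6\Big\}\le L\le\frac2{\sqrt K}+6\gamma^{1/3}.$$

## 4 Monotone mechanisms

We now show that no monotone mechanism improves on the leading constant of Theorem 8. Only the monotonicity of the allocations is used.

**Theorem 13.** *Let $\mathcal V=[0,1]$ and $\eta\in(0,1/4)$. If $K$ is sufficiently large in terms of $\eta$, and $T\ge2K/\eta$, then every monotone mechanism with $K$ options has*
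$$\mathsf{Loss}\ge\frac{\sqrt{2/\pi}-4\sqrt\eta}{\sqrt K}.$$
*Hence the option-complexity of monotone mechanisms is $(2/\pi+o(1))/\varepsilon^2$.*

The idea is to turn the mechanism into a random walk on its options that runs backward in time. The walk must cover a distance of about $T$ in $K$ jumps, and its fluctuations bound the loss from below.

**Lemma 14.** *For every monotone mechanism with $K$ options and $\mathcal V=[0,1]$, there are a nonnegative submartingale $W_0=0,W_1,\dots,W_T$ and a random variable $S\le T$ such that:*

1. *$\mathbb E[W_T]\le\Lambda$ and $\mathbb E[T-S]\le\Lambda$;*
2. *on every sample path, some set of at most $K$ increments of $W$ has sum at least $S-K$.*

*Proof.* Relabel the options so that $0=a_{0,t}\le a_{1,t}\le\dots\le a_{K,t}$ for all $t$. For all $i$, $t$ and $v\in[0,1]$,
$$\sigma_{i,t-1}(v)+v-p_{i,t}\le U_{t-1}(v)+\ell_t. \tag{5}$$
If $i$ is plausible for $v$, this follows from the definition of $\ell_t$. If not, then $\sigma_{i,t-1}(v)<U_{t-1}(v)-1$, while $v-p_{i,t}\le1$ and $\ell_t\ge0$.

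*The walk.* Cumulative utilities are affine in $v$. By (5) and the minimax theorem, for each $(i,t)$ there is a distribution $\pi_{i,t}$ over options such that
$$\sigma_{i,t-1}(v)+v-p_{i,t}\le\mathbb E_{j\sim\pi_{i,t}}[\sigma_{j,t-1}(v)]+\ell_t\qquad\text{for all }v\in[0,1]. \tag{6}$$
Set $I_T=0$, and for $t=T,\dots,1$ draw $I_{t-1}$ from $\pi_{I_t,t}$. Write $\mathbb E_t$ for expectation given $I_T,\dots,I_t$. Define
$$\xi_t=A_{I_{t-1},t-1}-A_{I_t,t-1},\qquad d_t=1-\mathbb E_t[\xi_t],\qquad d_t^+=\max\{d_t,0\}.$$
Evaluating (6) at $v=0$ and at $v=1$ gives
$$d_t^+\le\ell_t+P_{I_t,t}-\mathbb E_t[P_{I_{t-1},t-1}].$$
The payment terms telescope in expectation, and $P_{I_T,T}=P_{I_0,0}=0$. So $\mathbb E\sum_td_t^+\le\Lambda$.

*The submartingale.* Let $X_t=A_{I_t,t}\ge0$. Then $X_T=X_0=0$ and $X_{t-1}-X_t=\xi_t-a_{I_t,t}$. Define
$$W_k=X_{T-k}+\sum_{t>T-k}d_t^+,\qquad S=\sum_t\xi_t=\sum_ta_{I_t,t}\le T .$$
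The increment of $W$ belonging to round $t$ is $\xi_t-a_{I_t,t}+d_t^+$. It is at least $\xi_t-1$, and its conditional mean is $(1-a_{I_t,t})+(d_t^+-d_t)\ge0$. Thus $W$ is a nonnegative submartingale. Property 1 follows from $W_T=\sum_td_t^+$ and $\mathbb E[T-S]=\mathbb E\sum_td_t$.

*The $K$ increments.* For $1\le k\le K$, let gap $k$ have size $A_{k,t}-A_{k-1,t}$ at time $t$. By monotonicity, this size is nonnegative and nondecreasing in $t$. The quantity $\xi_t$ is the signed sum of the sizes, at time $t-1$, of the gaps crossed in moving from $I_t$ to $I_{t-1}$.

The walk starts at option $0$, so its crossings of any one gap alternate in direction, beginning upward. Since time runs backward, the sizes of these crossings are nonincreasing. The net contribution of a gap to $S$ is therefore at most the size of its first crossing.

First crossings occur only in steps where the walk reaches a higher option than ever before. There are at most $K$ such steps, and each crosses gaps only upward. The $\xi_t$ of these steps thus sum to at least $S$, and the corresponding increments of $W$ sum to at least $S-K$. $\square$

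The next lemma compares such a process with reflected Brownian motion. Its proof is in Appendix B.

**Lemma 15.** *For each $\eta\in(0,1/4)$ there is a $K_0$ such that the following holds for all $K\ge K_0$ and all $T$. Let $Y_0=0,Y_1,\dots,Y_T$ be a nonnegative submartingale. Suppose that, with probability at least $1-\eta$, some set of at most $K$ of its increments has sum at least $(1-\eta)\sqrt K$. Then $\mathbb E[Y_T]\ge\sqrt{2/\pi}-4\sqrt\eta$.*

*Proof of Theorem 13.* By Lemma 3 it suffices to bound $\lambda$, and we may assume $\lambda\le1/\sqrt K$. Take $W$ and $S$ from Lemma 14. For large $K$, Markov's inequality gives
$$\Pr[T-S>\eta T/2]\le\frac{2}{\eta\sqrt K}\le\eta .$$
Outside this event, $S-K\ge(1-\eta)T$. So Lemma 15 applies to $Y=W\sqrt K/T$, and
$$\lambda\sqrt K\ge\mathbb E[Y_T]\ge\sqrt{2/\pi}-4\sqrt\eta .$$
By Theorem 10, the number of options must tend to infinity as $\varepsilon\to0$. Since $\eta$ is arbitrary, at least $(2/\pi-o(1))/\varepsilon^2$ options are needed. Theorem 8 matches this. $\square$

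## 5 Conclusion

Extracting the welfare of every mean-based buyer up to $\varepsilon$ per round takes $\Theta(1/\varepsilon^2)$ options when values are adversarial, compared with $\Theta(1/\varepsilon)$ when they are i.i.d. For monotone mechanisms the leading constant is $2/\pi$. Without monotonicity we have only placed it between $1/8$ and $2/\pi$, and its exact value remains open. It would also be useful to know how many options a seller can save when she knows the buyer's algorithm and its learning rate.

# Appendix

## A Proofs for Option-based Mechanisms

### A.1 Proof of Lemma 7

*Proof.* For $u\ge0$, let
$$q_0(u)=e^{-u},\qquad q_k(u)=\frac{u(u+k)^{k-1}e^{-(u+k)}}{k!}\quad(k\ge1).$$
These are the Borel–Tanner probabilities of queueing theory [Tanner, 1961], though we need only their derivatives. Direct differentiation gives $q_0'=-q_0$ and $q_k'(u)=q_{k-1}(u+1)-q_k(u)$ for $k\ge1$. Also $q_0(0)=1$, and $q_k(0)=0$ for $k\ge1$. The functions $1-\sum_{k=0}^{i-2}q_k(s-i+1)$ therefore satisfy the equations and initial conditions in (3). By uniqueness,
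$$b_i(s)=1-\sum_{k=0}^{i-2}q_k(s-i+1).$$
The derivative of $(u+k)^ke^{-(u+k)}/k!$ is $-q_k(u)$. This function equals $c_k$ at $u=0$ and $c_{k+1}$ at $u=1$. So $\int_0^1q_k=c_k-c_{k+1}$, and
$$\int_{n-1}^nb_n(s)\,ds=1-\sum_{k=0}^{n-2}(c_k-c_{k+1})=c_{n-1}.\qquad\square$$

### A.2 Proof of Theorem 11

*Proof.* We show that the buyer can often act as though his value were slightly lower. Let $m=\lceil\gamma^{-1/3}\rceil$ and $\delta=1/(2m)$, and put $w_j=j\delta$ for $0\le j\le m$.

Fix a round $t$ and let $\alpha_j=A_{i_t(w_j),t}$. By Lemma 9(b), $\alpha_j\in[0,2\Lambda]$. For $j<m$, define
$$D_j=U_t(w_{j+1})-\sigma_{i_t(w_j),t}(w_{j+1})=U_t(w_{j+1})-U_t(w_j)-\delta\alpha_j .$$
Since $U_t(w_j)\ge U_t(w_{j+1})-\delta\alpha_{j+1}$, we have $0\le D_j\le\delta(\alpha_{j+1}-\alpha_j)$. Thus $\sum_jD_j\le2\delta\Lambda$, and at most $4\delta\lambda/\gamma$ indices have $D_j>\gamma T/2$.

For every other index $j$, the option $i_t(w_j)$ is plausible for $w_{j+1}$ in round $t$, because $\gamma T/2+2\le\gamma T$. Then $\ell_t\ge w_{j+1}-p_t(w_j)$, which says that $x_t(w_j)\ge\delta$. Summing over $j<m$ and all $t$, Lemma 9(a) gives
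$$T\delta\Big(m-\frac{4\delta\lambda}\gamma\Big)\le m\Lambda .$$
Hence
$$\frac12\le\lambda\Big(m+\frac1{m^2\gamma}\Big)\le3\lambda\gamma^{-1/3},$$
and Lemma 3 completes the proof. $\square$

## B Proof of Lemma 15

*Proof.* We use a solution of the heat equation as a potential, as in standard proofs of martingale central limit theorems. We may assume $\mathbb E[Y_T]\le1$. Put $B=1/\eta$. Doob's maximal inequality gives $\Pr[\max_kY_k>B]\le\eta$.

For $\tau>0$, let $f(x,\tau)=\mathbb E|x+\sqrt\tau N|$, where $N$ is a standard normal variable. This function is smooth and is convex in $x$. It satisfies $f_\tau=\frac12f_{xx}>0$ and $f(x,\tau)\le|x|+\sqrt\tau$, and $f_x\ge0$ for $x\ge0$.

*One step.* We claim that there is a $\delta\in(0,\sqrt{\eta/2})$, depending only on $\eta$, such that for all $x\in[0,B]$, $\tau\in[\eta,1]$ and $z\in\mathbb R$,
$$f\big(x+z,\ \tau-(1-\eta)\min\{z^2,\delta^2\}\big)\ge f(x,\tau)+f_x(x,\tau)z. \tag{7}$$
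For $|z|\le\delta$, Taylor's theorem shows that the left side minus the right side is $\eta f_\tau(x,\tau)z^2+O(|z|^3)$. The error is uniform because all arguments lie in the compact set $[-1,B+1]\times[\eta/2,1]$. On this set $f_\tau$ is bounded away from $0$, so a small enough $\delta$ works.

For $|z|>\delta$, consider
$$h(z)=f\big(x+z,\tau-(1-\eta)\delta^2\big)-f(x,\tau)-f_x(x,\tau)z .$$
This function is convex, and $h(0)\le0\le h(\pm\delta)$. So $h(z)\ge0$ for $|z|\ge\delta$, which proves (7).

*Stopping.* Let
$$Q_k=\sum_{j\le k}\min\{(Y_j-Y_{j-1})^2,\delta^2\},\qquad\tau_k=1-(1-\eta)Q_k .$$
Let $\nu$ be the first $k$ with $Y_k>B$ or $\tau_k<\eta$, and let $\nu=T$ if there is none. Then $\tau_\nu\ge\eta/2$. By (7) and $f_x\ge0$, the process $f(Y_k,\tau_k)$ stopped at $\nu$ is a submartingale. Therefore
$$\sqrt{2/\pi}=f(0,1)\le\mathbb E[Y_\nu]+\mathbb E\sqrt{\tau_\nu}\le\mathbb E[Y_T]+\mathbb E\sqrt{\tau_\nu}. \tag{8}$$

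*Bounding $\tau_\nu$.* With probability at least $1-2\eta$, we have $\max_kY_k\le B$ and the set of increments in the hypothesis exists. We show that $\tau_\nu\le5\eta$ on this event.

This is clear if $\tau_\nu<\eta$. Otherwise $\nu=T$ and $Q_T\le1$. Then at most $\delta^{-2}$ increments exceed $\delta$ in absolute value, and each of them is at most $B$. Remove them from the set. For $K\ge K_0:=(B/(\eta\delta^2))^2$, the remaining increments sum to at least
$$(1-\eta)\sqrt K-B\delta^{-2}\ge(1-2\eta)\sqrt K .$$
There are at most $K$ of them, so Cauchy–Schwarz gives $Q_T\ge(1-2\eta)^2$. Hence $\tau_\nu\le1-(1-\eta)(1-2\eta)^2\le5\eta$.

Since $\tau_\nu\le1$ always, $\mathbb E\sqrt{\tau_\nu}\le\sqrt{5\eta}+2\eta\le4\sqrt\eta$. The lemma now follows from (8). $\square$

## C Extensions of the Lower Bounds

Theorems 10, 11 and 13 were all proved as lower bounds on $\lambda$. This allows two extensions. In both we assume $\gamma T\ge8$.

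**Finite sets of values.** Theorem 10(b) already covers a fixed finite set. The bounds stated for $[0,1]$ also hold for $\mathcal V_H$ when $H\ge2/\gamma$, with $\gamma/2$ in place of $\gamma$. Indeed, rounding a value up to the grid changes each difference of cumulative utilities by at most $T/H$. An option plausible at parameter $\gamma/2$ thus stays plausible at parameter $\gamma$, and the loss does not decrease.

**Adaptive and randomized sellers.** Suppose the seller draws each round's menu from a distribution that depends on the past menus and choices. Suppose also that the buyer and the adversary observe this history.

**Proposition 16.** *If every non-adaptive mechanism with $K$ options has $\lambda\ge\lambda_0$ at parameter $\gamma/2$, then every such seller with $K$ options has $\mathsf{Loss}\ge\lambda_0-4Ke^{-\gamma^2T/32}$ at parameter $\gamma$. The same holds within the class of mechanisms that are monotone in a fixed order.*

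*Proof.* Let $\bar a_{i,t}$ and $\bar p_{i,t}$ be the expectations of $a_{i,t}$ and $p_{i,t}$ given the history before round $t$. On each sample path these numbers form a valid mechanism, which is monotone if the seller's menus are. Define $\bar\ell_t$ from them at parameter $\gamma/2$. Then $\sum_t\bar\ell_t\ge\lambda_0T$ on every path.

A pair $(v_t,i_t)$ attaining $\bar\ell_t$ can be chosen from the history before round $t$, so $\mathbb E[v_t-p_{i_t,t}]=\mathbb E[\bar\ell_t]$. The adversary presents $v_t$. The buyer picks $i_t$ if it is plausible at parameter $\gamma$ for the realized menus, and a historically best option otherwise. This buyer is $\gamma$-mean-based.

By the maximal Azuma–Hoeffding inequality, all the martingales $A_{i,t}-\bar A_{i,t}$ and $P_{i,t}-\bar P_{i,t}$ stay within $\gamma T/8$ of zero, except with probability $4Ke^{-\gamma^2T/32}$. When they do, every cumulative utility is within $\gamma T/4$ of its barred version, and the buyer picks $i_t$ in every round. When they do not, his total payment differs from $\sum_tp_{i_t,t}$ by at most $T$. $\square$
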